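# The Price of Compactness in Separable Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable dictionary learning represents matrix-valued signals sparsely using one dictionary for the rows and another for the columns. When the number of atoms is free, its ℓ1-penalized formulation can be solved globally, but the known solutions grow with the number of samples. We determine how many extra atoms a polynomial-time algorithm needs to compete with the best dictionaries of a prescribed size on worst-case data. Consider signals of Frobenius norm at most one, a penalty λ, and a fixed additive tolerance ε < 1/2 on the averaged objective. Assuming P ≠ NP, we prove that the necessary and sufficient oversampling factor is exp(Θ(1/λ²)) as λ → 0, with constants depending only on ε. For classical dictionary learning, a factor polynomial in 1/λ suffices. The lower bound is all-or-nothing. It is NP-hard to distinguish data that an orthonormal basis and a union of two orthonormal bases represent almost perfectly from data for which, under all dictionaries exponentially larger in 1/λ², almost every sample has zero as an optimal code. The upper bound comes from a greedy algorithm that runs in polynomial time for fixed λ and ε. We also show that polynomial oversampling becomes possible if the learner may lower its penalty to a power of λ, and that some such reduction is necessary.

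## 1. Introduction

A dictionary is useful when a small collection of atoms, shared by many signals, represents each of them sparsely. Without a limit on its size, every signal can be given its own atoms and nothing is learned. A guarantee for dictionary learning should therefore control both the objective and the number of atoms.

### 1.1. Dictionary learning

For vector-valued signals, learning a dictionary of prescribed size is NP-hard [23]. Bach, Mairal and Ponce [1] and Haeffele and Vidal [12] obtain global optimality conditions by treating the size as a variable. Bhaskara and Tai [5] instead allow a controlled excess. For arbitrary data, they match the error of the best sparse representation with bounded coefficients up to an additive tolerance. Their number of atoms and their sparsity exceed the optimal ones by factors polynomial in the sparsity, the coefficient bound and the inverse tolerance.

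### 1.2. Separable dictionary learning

Let $S_1,\dots,S_T\in\mathbb R^{G\times V}$ be training signals. After rescaling, we assume throughout that $\|S_t\|_F\le1$. A *dictionary* is a matrix whose columns, called atoms, have Euclidean norm at most one. For dictionaries $\Gamma\in\mathbb R^{G\times r_1}$ and $\Psi\in\mathbb R^{V\times r_2}$, set

$$
f_\lambda(S;\Gamma,\Psi)=\min_C\ \tfrac12\|S-\Gamma C\Psi^\top\|_F^2+\lambda\|C\|_1,
\qquad
F_\lambda(\Gamma,\Psi)=\frac1T\sum_{t=1}^T f_\lambda(S_t;\Gamma,\Psi),
$$

where $\|C\|_1=\sum_{i,j}|c_{ij}|$. Let $\mathrm{OPT}_\lambda(r_1,r_2)$ be the minimum of $F_\lambda$ over dictionaries with at most $r_1$ and $r_2$ atoms. The zero code shows that all these values lie in $[0,1/2]$. The case $V=1$ is classical dictionary learning.

The quantity $\lambda^{-2}$ plays the role of the sparsity. A unit signal spread evenly over $s$ elements of an orthonormal basis receives a nonzero code exactly when $s<\lambda^{-2}$.

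Local methods for separable models appear in [13, 20], and local identifiability under generative assumptions in [9, 22]. Schwab, Haeffele, Vidal and Charon [21] characterized the global minimizers when $r_1,r_2$ are free, and constructed minimizers with at most $GT$ and $VT$ atoms. They pointed out that one really wants $r_1\sim G$ and $r_2\sim V$, independently of $T$. Their experiments suggest that growing the dictionaries iteratively finds much smaller solutions than this construction. This raises the question we study: **when compact, nearly optimal separable dictionaries exist, can they be found efficiently?**

### 1.3. Paper contributions

All inputs and the parameters $\lambda,\mu,\varepsilon$ are rational. Let $K^\star(\lambda,\varepsilon)$ be the infimum of the numbers $K$ for which some polynomial-time algorithm does the following. Given any data and any $r_1,r_2$, it returns dictionaries with at most $Kr_1$ and $Kr_2$ atoms such that

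$$
F_\lambda(\hat\Gamma,\hat\Psi)\le \mathrm{OPT}_\lambda(r_1,r_2)+\varepsilon .
$$

Here $\lambda$ and $\varepsilon$ are fixed, and the degree of the polynomial may depend on them.

**Theorem 1.1.** *Assume $\mathrm P\ne\mathrm{NP}$. For every $\varepsilon\in(0,1/2)$ there are $c,c'>0$ such that, for all $\lambda\in(0,c)$,*

$$
\exp(c/\lambda^2)\ \le\ K^\star(\lambda,\varepsilon)\ \le\ \exp(c'/\lambda^2).
$$

*The upper bound is unconditional. If the data are restricted to $V=1$, then $K^\star(\lambda,\varepsilon)=O(\lambda^{-5}\varepsilon^{-7})$.*

Thus oversampling by a factor independent of $G,V,T,r_1,r_2$ always suffices. However, separability changes this factor from polynomial to exponential in the sparsity. The exponential is needed for every tolerance below $1/2$, which is the tolerance achieved by learning nothing. To our knowledge, neither bound was known.

Section 2 collects background. Section 3 proves the lower bound, already for $(r_1,r_2)=(G,2V)$ and even for a learner that uses a somewhat smaller penalty. Section 4 proves the upper bound. It also gives an algorithm with polynomial oversampling, and running time polynomial in all parameters, for a learner whose penalty is of order $\lambda^{16}$.

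The hard signals are isometries between pairs of subspaces. Every orthonormal basis is a singular basis of such a signal, so sharing atoms means synchronizing bases across samples. Plain synchronization objectives have constant-factor approximations through the noncommutative Grothendieck inequality [18], whose tight hardness is proved in [6]. We hide a complex phase in each sample. This costs the true dictionaries only a constant factor in ℓ1 norm. Against it, we prove a fourth-moment bound for equivariant matrix-valued functions that excludes even exponentially long lists of candidate atoms.

The reduction follows the dictatorship-test framework of [14] and uses the invariance method of [17]. Our moment bound combines flattening estimates for matrix chaos [2, 11] with the multiplicity argument familiar from quasirandom groups [10]; see [4] for another use of representation dimensions in hardness. The algorithm extends the iterative scheme of [12, 21] and uses ideas from [5, 7, 24], indicated where they occur.

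## 2. Background

### 2.1. Residuals and global optimality

It is shown in [21] that

$$
\min_{r_1,r_2}\mathrm{OPT}_\lambda(r_1,r_2)=\frac1T\sum_t\min_X\ \tfrac12\|S_t-X\|_F^2+\lambda\|X\|_* .
$$

A stationary point attains this value exactly when every residual has spectral norm at most $\lambda$. To compete only with given dictionaries, we replace the spectral norm by

$$
m(W;\Gamma,\Psi)=\max_{i,j}|\Gamma_i^\top W\Psi_j| ,
$$

taken to be zero for empty dictionaries. By the subgradient condition, $C=0$ is optimal in $f_\lambda(S;\Gamma,\Psi)$ exactly when $m(S;\Gamma,\Psi)\le\lambda$.

**Lemma 2.1.** *Let $\lambda,\mu>0$, let $\hat C$ be optimal in $f_\mu(S;\hat\Gamma,\hat\Psi)$, and put $W=S-\hat\Gamma\hat C\hat\Psi^\top$. Then $\|W\|_F\le1$. For any dictionaries $\Gamma,\Psi$, with $m=m(W;\Gamma,\Psi)$,*

$$
f_\mu(S;\hat\Gamma,\hat\Psi)\le f_\lambda(S;\Gamma,\Psi)+\frac{(m-\lambda)_+}{2\lambda}, \tag{2.1}
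$$

$$
f_\mu(S;[\hat\Gamma,\Gamma],[\hat\Psi,\Psi])\le f_\mu(S;\hat\Gamma,\hat\Psi)-\tfrac12(m-\mu)_+^2. \tag{2.2}
$$

*Proof.* Comparison with the zero code gives $\|W\|_F\le1$. Optimality under rescaling of $\hat C$ gives $\langle W,S-W\rangle=\mu\|\hat C\|_1$. Hence

$$
f_\mu(S;\hat\Gamma,\hat\Psi)=\langle W,S\rangle-\tfrac12\|W\|_F^2 .
$$

Let $C$ be optimal in $f_\lambda(S;\Gamma,\Psi)$ and put $X=\Gamma C\Psi^\top$. Then (2.1) follows from

$$
\tfrac12\|S-X\|_F^2\ge\langle W,S-X\rangle-\tfrac12\|W\|_F^2,\qquad
\langle W,X\rangle\le m\|C\|_1,\qquad \|C\|_1\le\frac1{2\lambda}.
$$

For (2.2), give a pair of atoms attaining $m$ a coefficient of magnitude $(m-\mu)_+$ and the appropriate sign. ∎

### 2.2. Two-to-one games

A *2-to-1 game* consists of a bipartite multigraph on $\mathcal A\cup\mathcal B$, a probability distribution on its edges, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Every fiber of $\pi_e$ has at most two elements. A labeling $\ell$ assigns labels in $\Sigma$ to $\mathcal A$ and labels in $\Sigma'$ to $\mathcal B$. It satisfies $e=(a,b)$ if $\pi_e(\ell(a))=\ell(b)$. The *value* of the game is the largest probability of a satisfied edge.

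**Theorem 2.2** (from [3, 8, 15, 16])**.** *For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.*

We do not need the stronger forms announced in [19].

We may assume that both endpoints of a random edge are uniformly distributed. Indeed, first round the weights to obtain an unweighted multigraph, which changes the value by an arbitrarily small constant. Replace each vertex by as many copies as its degree. Now sample an old edge together with independent uniform copies of its endpoints. The marginals are uniform. The value is unchanged, because a labeling of the copies acts as a random labeling of the original vertices.

## 3. Hardness of finding compact separable dictionaries

**Theorem 3.1.** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ with the following property. Fix $\lambda\in(0,c)$ and $\mu\in[\lambda^{1+c},\lambda]$, and put*

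$$
K=\exp\!\big(c\,\lambda^{-2}(\mu/\lambda)^{1/c}\big).
$$

*It is NP-hard to distinguish the following two cases.*

1. *There are an orthonormal basis $\Gamma$ of $\mathbb R^G$ and a union $\Psi$ of two orthonormal bases of $\mathbb R^V$ with $F_\lambda(\Gamma,\Psi)\le\varepsilon$.*
2. *For all dictionaries with at most $KG$ and $2KV$ atoms, the zero code is optimal in $f_\mu(S_t;\Gamma,\Psi)$ for all but $\varepsilon T$ indices, and $F_\mu(\Gamma,\Psi)\ge1/2-\varepsilon$.*

In the first case, the compact dictionaries are within $\varepsilon$ of the size-free global minimum of Section 2.1, since that minimum is nonnegative. Note also that $K\ge\exp(c/\lambda)$ throughout the allowed range of $\mu$.

### 3.1. A synchronization test

Fix an integer $k$ and $\beta\in(0,1)$. We use the Haar probability measure on the unitary group $U(k)$. Define the probability density

$$
\phi(h)=(1-\beta)\frac{|\operatorname{tr}h|^{2n}}{\int|\operatorname{tr}h'|^{2n}\,dh'}+\beta .
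$$

The maximum of $|\operatorname{tr}h|$ is attained exactly at the scalar matrices. We can therefore choose $n=n(k,\beta)$ so that $h\sim\phi$ satisfies

$$
\Pr\Big[\min_{|\omega|=1}\|h-\omega I\|_{\rm op}\le\beta\Big]\ge1-2\beta. \tag{3.1}
$$

Let $\mathcal P$ be the space of real functions on $U(k)$ that are invariant under $z\mapsto\omega z$ for $|\omega|=1$ and are polynomials of degree at most $2n$ in the real and imaginary parts of the entries. It is finite dimensional, contains the constants, and is invariant under left translations. The operator

$$
\mathcal Tf(z)=\mathbb E_{h\sim\phi}f(zh)=\int f(w)\phi(z^*w)\,dw
$$

maps real $L^2$ functions into $\mathcal P$. It commutes with left translations and preserves means. On mean-zero functions its norm is at most $1-\beta$.

Given a 2-to-1 game, let $\Delta=\Sigma'\times\{1,2\}$. For each edge, choose an injection $\iota_e:\Sigma\to\Delta$ whose first component is $\pi_e$. The test draws, independently,

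- an edge $e=(a,b)$;
- Haar-distributed $y\in U(k)^\Delta$ and $g\in U(k)$;
- matrices $h_i\sim\phi$ for $i\in\Sigma$.

It then sets

$$
x_i=g\,y_{\iota_e(i)}\,h_i\qquad(i\in\Sigma). \tag{3.2}
$$

Since $\iota_e$ is injective, $x$ is Haar distributed on $U(k)^\Sigma$ and independent of $e$.

**Proposition 3.2.** *Let $\tau\in(0,1)$, and let $p$ be an integer with $1\le p<k$ and*

$$
(p/k)^{\beta/8}\le\tau^2/16. \tag{3.3}
$$

*There is $\zeta>0$, depending only on $k,p,\beta,\tau$, such that the following holds for every game of value at most $\zeta$. For all measurable choices of lists $\mathcal L_a(x)$ and $\mathcal L_b(y)$, each containing at most $2^p$ unit vectors of $\mathbb C^k$,*

$$
\Pr\big[\exists\,u\in\mathcal L_a(x),\ v\in\mathcal L_b(y):\ |\langle u,gv\rangle|\ge\tau\big]\le4^{1-p}.
$$

### 3.2. A fourth-moment bound

We prepare the proof of Proposition 3.2 with two lemmas. Put

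$$
H=(\mathbb C^k)^{\otimes p},\qquad \sigma(g)=g^{\otimes p},\qquad D=\binom kp,\qquad L=2^p .
$$

**Lemma 3.3.** *Every nonzero finite-dimensional unitary representation of $U(k)$ on which each scalar $\omega I$ acts as $\omega^p$ has dimension at least $D$.*

*Proof.* Its weights are vectors $w\in\mathbb Z^k$ with coordinate sum $p$. Choose a weight of least Euclidean norm. If $w_i-w_j\ge2$, the root-string property shows that $w-e_i+e_j$ is also a weight, and it has smaller norm. Hence the entries of $w$ differ by at most one. Since $0<p<k$, the vector $w$ consists of $p$ ones and $k-p$ zeros. Its $D$ distinct permutations are all weights. ∎

For random Hermitian operators on $H$, write $\|M\|_s=(\mathbb E\operatorname{tr}|M|^s)^{1/s}$ and $\langle M,Q\rangle=\mathbb E\operatorname{tr}(MQ)$.

A function $M$ on $U(k)^\Sigma$ has the orthogonal Efron–Stein decomposition $M=\sum_{I\subseteq\Sigma}M^I$. Here $M^I$ depends only on the coordinates in $I$ and has mean zero in each of them. The *degree* of $M$ is the largest $|I|$ with $M^I\neq0$. For a fixed cutoff $d$, define

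$$
\mathrm{Inf}_i(M)=\sum_{I\ni i,\ |I|\le d}\|M^I\|_2^2,
\qquad\text{so that}\qquad
\sum_i\mathrm{Inf}_i(M)\le d\|M\|_2^2 .
$$

We call $M$ *equivariant* if $M(gz)=\sigma(g)M(z)\sigma(g)^*$ for all $g$, where $g$ multiplies every coordinate of $z$. By Haar invariance, the components $M^I$ are then equivariant too.

**Lemma 3.4.** *Let $M$ be Hermitian-valued, equivariant and of degree at most $d$, with entries in the complexification of $\mathcal P^{\otimes\Sigma}$. Suppose that $\|M\|_2^2\le L$ and $\mathrm{Inf}_i(M)\le\kappa$ for all $i$. Then*

$$
\|M\|_4\le2^{d+1}D^{-1/4}L^{1/2}+C_0\kappa^{1/8},
$$

*where $C_0$ depends on $\mathcal P,d,L$ but not on $\Sigma$.*

*Proof.* Let $1,\chi_1,\dots,\chi_N$ be an orthonormal basis of $\mathcal P$, and write $\chi=(\chi_1,\dots,\chi_N)$. Then $\chi(gz)=R(g)\chi(z)$ for a real orthogonal representation $R$. By the definition of $\mathcal P$, the scalar matrices act trivially under $R$.

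Expand $M(z)=\mathbf M\big((\chi(z_i))_{i\in\Sigma}\big)$. The polynomial $\mathbf M$ has Hermitian coefficients and is multilinear, meaning that each monomial contains at most one variable from each coordinate $i$. These monomials are orthonormal, so the expansion is unique. Consequently $\mathbf M$ is equivariant for the action of $R$ on $\mathcal H=(\mathbb R^N)^\Sigma$.

Let $\xi$ be a standard Gaussian vector in $\mathcal H$. A replacement argument, given in Appendix A, yields

$$
\big|\,\|M\|_4^4-\|\mathbf M(\xi)\|_4^4\,\big|\le C_0^4\,\kappa^{1/2}. \tag{3.4}
$$

It remains to bound the Gaussian moment.

Let $\mathbf M_j$ be the homogeneous part of degree $j$, and write

$$
\mathbf M_j(\xi)=\sum_{s_1,\dots,s_j}A_{s_1\dots s_j}\,\xi_{s_1}\cdots\xi_{s_j}.
$$

The operator-valued tensor $A$ is symmetric in $s_1,\dots,s_j$ and vanishes when two of these indices coincide. With $\|A\|$ the Euclidean norm of all its entries, $\|\mathbf M_j(\xi)\|_2^2=j!\,\|A\|^2$.

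For $0\le s\le j$, flatten $A$ into a linear map

$$
\Phi_s:H\otimes\mathcal H^{\otimes s}\longrightarrow H\otimes\mathcal H^{\otimes(j-s)} .
$$

This map intertwines the actions of $U(k)$, because $\mathbf M_j$ is equivariant and $R$ is orthogonal. Each eigenspace of $\Phi_s^*\Phi_s$ is therefore a representation on which $\omega I$ acts as $\omega^p$. By Lemma 3.3, each eigenvalue has multiplicity at least $D$. Thus

$$
\|\Phi_s\|_{\rm op}\le D^{-1/2}\|A\|. \tag{3.5}
$$

By Wick's formula, $\mathbb E\operatorname{tr}\mathbf M_j(\xi)^4$ is a sum of contractions of four copies of $A$. There is one term for each perfect matching of the $4j$ Gaussian indices. A term vanishes if its matching joins two indices of the same copy.

For any other matching, first contract copies 1 and 2 along their common operator index and the Gaussian indices matched between them. The result is a product of two flattenings, so by (3.5) it has Euclidean norm at most $D^{-1/2}\|A\|^2$. Do the same with copies 3 and 4. All remaining indices join the first result to the second. By Cauchy–Schwarz, the term is at most $\|A\|^4/D$ in absolute value.

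There are $(4j-1)!!\le4^j(2j)!\le16^j(j!)^2$ matchings. Hence

$$
\|\mathbf M_j(\xi)\|_4\le2^jD^{-1/4}\|\mathbf M_j(\xi)\|_2\le 2^jD^{-1/4}L^{1/2}.
$$

Summing over $j\le d$ and applying (3.4) proves the lemma. ∎

*Proof of Proposition 3.2.* Let $P_a(x)$ be the orthogonal projector onto the span of $\{u^{\otimes p}:u\in\mathcal L_a(x)\}$. Define $Q_b(y)$ in the same way. Both have rank at most $L$. The quantity

$$
\operatorname{tr}\big[\sigma(g)^*P_a(x)\sigma(g)\,Q_b(y)\big]
$$

is always nonnegative, and it is at least $\tau^{2p}$ on the event $\mathcal E$ in the proposition. Define

$$
\bar P_a(z)=\mathbb E_g\big[\sigma(g)^*P_a(gz)\sigma(g)\big],\qquad Z_a=\mathcal T^{\otimes\Sigma}\bar P_a .
$$

Both functions are equivariant, and $\|Z_a\|_2^2\le\|\bar P_a\|_2^2\le L$. The entries of $Z_a$ lie in the complexification of $\mathcal P^{\otimes\Sigma}$. Averaging over $g$ and the $h_i$ in (3.2) gives

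$$
\tau^{2p}\Pr[\mathcal E]\le\mathbb E_{e}\,\langle Z_a\circ\iota_e,Q_b\rangle, \tag{3.6}
$$

where $(Z\circ\iota_e)(y)=Z\big((y_{\iota_e(i)})_{i\in\Sigma}\big)$.

Take $d=\lfloor\frac18\log_2D\rfloor$. For a small $\kappa>0$, let

$$
J_a=\{i\in\Sigma:\mathrm{Inf}_i(Z_a)>\kappa\},\qquad
J_b=\{j\in\Delta:\mathrm{Inf}_j(Q_b)>\kappa^2\}.
$$

Then $|J_a|\le dL/\kappa$ and $|J_b|\le dL/\kappa^2$. Call $e=(a,b)$ *aligned* if $\iota_e(J_a)$ meets $J_b$.

Label each $a$ by a random element of $J_a$, and each $b$ by the first component of a random element of $J_b$. Use an arbitrary label if the set is empty. Each aligned edge is satisfied with probability at least $\kappa^3/(dL)^2$. Aligned edges therefore have total probability at most $\zeta(dL)^2/\kappa^3$, and the inner product in (3.6) is at most $L$ on each of them.

For an edge that is not aligned, split the components $Z_a^I$ into three groups.

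1. *Components with $|I|>d$.* We have $\|Z_a^I\|_2\le(1-\beta)^{|I|}\|\bar P_a^I\|_2$. Their contribution is at most $(1-\beta)^{d+1}L\le LD^{-\beta/8}$.

2. *Components with $|I|\le d$ that meet $J_a$.* Each pairs only with $Q_b^{\iota_e(I)}$. By Cauchy–Schwarz, their contribution is at most
$$
L^{1/2}\Big(\sum_{i\in J_a}\mathrm{Inf}_{\iota_e(i)}(Q_b)\Big)^{1/2}\le L\sqrt{d\kappa}.
$$

3. *The remaining components.* Their sum $M$ satisfies the hypotheses of Lemma 3.4. By Hölder's inequality for Schatten norms, their contribution is at most
$$
\|M\|_4\|Q_b\|_{4/3}\le2L^{5/4}D^{-1/8}+C_0L^{3/4}\kappa^{1/8}.
$$

Since $D\ge(k/p)^p$, condition (3.3) gives

$$
LD^{-\beta/8}+2L^{5/4}D^{-1/8}\le3L^2D^{-\beta/8}\le3\cdot4^{-p}\tau^{2p}.
$$

Choose first $\kappa$ and then $\zeta$ so that all the other contributions total at most $4^{-p}\tau^{2p}$. These choices do not depend on the alphabets. The result follows from (3.6). ∎

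### 3.3. From the test to training signals

*Proof of Theorem 3.1.* **Parameters.** Put

$$
\beta=\frac\varepsilon5,\qquad
k=\Big\lfloor\frac{\beta^2}{\lambda^2}\Big\rfloor,\qquad
\tau=\frac{\beta\mu}{2\lambda},\qquad
p=\big\lfloor k(\tau/4)^{16/\beta}\big\rfloor .
$$

We require $c\le\beta/16$. Then $\mu\le\lambda\le\beta$ and $\lambda\sqrt k\le\beta\le\lambda\sqrt{2k}$. Condition (3.3) holds by the choice of $p$.

Let $\Lambda=\lambda^{-2}(\mu/\lambda)^{1/c}$, so that $K=e^{c\Lambda}$ and $\Lambda\ge1/\lambda>1/c$. With $c_1=\frac12\beta^2(\beta/8)^{16/\beta}$, we have

$$
p\ge c_1\Lambda-1,\qquad \frac{8k}{\beta\tau^2}\le\frac{32\Lambda^4}{\beta}.
$$

Thus, if $c$ is small enough in terms of $\varepsilon$ alone,

$$
1\le p<k,\qquad 4^{1-p}\le\beta,\qquad 2^p\ge\frac{8kK}{\beta\tau^2}. \tag{3.7}
$$

Take $\zeta\le\beta$ from Proposition 3.2, and take a game from Theorem 2.2 with uniform marginals.

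**The data.** Identify $\mathbb C^k$ with $\mathbb R^{2k}$, so that unitary matrices become orthogonal matrices.

Partition each of $U(k)^\Sigma$ and $U(k)^\Delta$, up to a null set, into finitely many cells on which every coordinate varies by at most $\beta$ in operator norm. By subdividing, we may assume that the measures of the cells in each partition are within a factor two of one another. Write $[x]$ for the cell of $x$, and $\hat x$ for a fixed representative of that cell.

Let $\mathbb R^G$ have one block of dimension $2k$ for each pair $(a,[x])$. Let $\mathbb R^V$ have one such block for each pair $(b,[y])$.

Fix a measurable rounding $g\mapsto\tilde g$ to finitely many rational $2k\times2k$ matrices, with

$$
\|\tilde g\|_F\le1,\qquad \big\|\tilde g-g/\sqrt{2k}\big\|_F\le\mu/2 .
$$

A draw of the test produces the signal $S$ that equals $\tilde g$ in row block $(a,[x])$ and column block $(b,[y])$, and is zero elsewhere.

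Given $e$, the law of $([x],[y],\tilde g)$ is a distribution on a fixed finite set that depends only on $\iota_e$. There are finitely many such laws, so rational approximations to them are constants of the reduction. In polynomial time we can therefore list signals $S_1,\dots,S_T$ of this form whose empirical law is within total variation distance $\beta$ of the law of $S$.

**Games of value at least $1-\zeta$.** Let $\ell$ be a labeling attaining the value. Let $\Gamma$ be block diagonal, with the matrix $\hat x_{\ell(a)}$ in block $(a,[x])$. Let $\Psi$ be the union of the two block-diagonal bases with matrices $\hat y_{(\ell(b),1)}$ and $\hat y_{(\ell(b),2)}$ in block $(b,[y])$.

Put $i=\ell(a)$ and $j=\iota_e(i)$. By (3.1), with probability at least $1-3\beta$ the edge is satisfied and $\|h_i-\omega I\|_{\rm op}\le\beta$ for some phase $\omega$. In this event $\hat y_j$ occurs in $\Psi$. Since $g=x_ih_i^*y_j^*$,

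$$
\|g-\hat x_i(\bar\omega I)\hat y_j^*\|_{\rm op}\le3\beta .
$$

As a real matrix, $\bar\omega I$ consists of $k$ planar rotations, so its entrywise ℓ1 norm is at most $2\sqrt2\,k$. Use $\bar\omega I/\sqrt{2k}$ as the only nonzero block of the code. The residual has Frobenius norm at most $3\beta+\mu/2\le4\beta$, and the penalty is at most $2\lambda\sqrt k\le2\beta$. Hence

$$
f_\lambda(S;\Gamma,\Psi)\le8\beta^2+2\beta\le3\beta .
$$

This bound holds for all but $4\beta T$ of the listed signals. The others have loss at most $1/2$, so $F_\lambda(\Gamma,\Psi)\le5\beta=\varepsilon$.

**Games of value at most $\zeta$.** Let $\Gamma,\Psi$ be arbitrary dictionaries with at most $KG$ and $2KV$ atoms. For each block, list the restrictions of atoms to that block that have norm greater than $\tau$, and normalize them. Each atom contributes to at most $\tau^{-2}$ lists.

There are $G/(2k)$ row blocks, and each is drawn with probability at most $4k/G$. The expected length of the row list is therefore at most $4kK/\tau^2$. Likewise, the expected length of the column list is at most $8kK/\tau^2$. By (3.7) and Markov's inequality, the probability that either list has more than $2^p$ elements is at most $2\beta$. Replace all such lists by empty ones.

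Suppose $m(S;\Gamma,\Psi)>\mu$. Then two atoms have restrictions $\gamma,\psi$ to the sampled blocks with

$$
|\gamma^\top g\psi|>\sqrt{2k}\,\mu/2\ge\tau .
$$

Both restrictions have norm greater than $\tau$. The real inner product is the real part of the complex one, so their normalizations $u,v$ satisfy $|\langle u,gv\rangle|>\tau$. Unless a list was discarded, the event of Proposition 3.2 occurs. Thus

$$
\Pr[m(S;\Gamma,\Psi)>\mu]\le2\beta+4^{1-p}\le3\beta .
$$

The zero code is therefore optimal for all but $4\beta T$ of the listed signals. Each of those signals has loss $\frac12\|S_t\|_F^2\ge\frac12(1-\beta)$. Hence $F_\mu(\Gamma,\Psi)\ge\frac12(1-4\beta)(1-\beta)\ge\frac12-\varepsilon$. ∎

## 4. Algorithm for finding compact near-global minima

The next theorem matches the lower bound. It also compares the output with every competitor on almost all individual samples.

**Theorem 4.1.** *Let $\lambda,\varepsilon\in(0,1)$, and put*

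$$
q=\Big\lceil\frac{19}{\lambda\varepsilon}\Big\rceil,\qquad
N_q=\min\big\{8^{q^2},\,(2q^2+1)^{\min(G,V)}\big\},\qquad
K=\frac{9q^3N_q}{\varepsilon^2}.
$$

*A deterministic algorithm, running in polynomial time for fixed $\lambda,\varepsilon$, returns dictionaries $\hat\Gamma,\hat\Psi$ with at most $Kr_1$ and $Kr_2$ atoms and the following property. For every pair $\Gamma,\Psi$ with at most $r_1$ and $r_2$ atoms,*

$$
f_\lambda(S_t;\hat\Gamma,\hat\Psi)\le f_\lambda(S_t;\Gamma,\Psi)+\varepsilon/2
$$

*for all but $\varepsilon T$ indices. In particular, $F_\lambda(\hat\Gamma,\hat\Psi)\le\mathrm{OPT}_\lambda(r_1,r_2)+\varepsilon$.*

### 4.1. Meta-algorithm

The method of [21] appends atoms obtained from a leading singular pair of one residual. We instead append a batch of atoms that can stand in for any small dictionary on most residuals. The subroutine producing this batch is called Cover.

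> **Algorithm 1.** Parameters: a penalty $\mu$, a threshold $\nu>\mu$ and a fraction $\beta$.
>
> 1. Start with empty dictionaries $\hat\Gamma,\hat\Psi$.
> 2. Compute optimal codes in $f_\mu(S_t;\hat\Gamma,\hat\Psi)$ and their residuals $W_t$.
> 3. Compute $\Gamma'=\mathrm{Cover}(\{W_t\},r_1)$ and $\Psi'=\mathrm{Cover}(\{W_t^\top\},r_2)$.
> 4. If $m(W_t;\Gamma',\Psi')\ge\nu$ for more than $\beta T$ indices, append $\Gamma'$ to $\hat\Gamma$ and $\Psi'$ to $\hat\Psi$, and return to step 2. Otherwise stop.

Step 2 consists of convex quadratic programs, which can be solved exactly in polynomial time. By (2.2), each enlargement lowers $F_\mu$ by more than $\beta(\nu-\mu)^2/2$. Since $0\le F_\mu\le1/2$, the number of enlargements is at most

$$
\frac1{\beta(\nu-\mu)^2}. \tag{4.1}
$$

### 4.2. Optimality check at a prescribed size

**Lemma 4.2.** *Let $\|W_t\|_F\le1$ for all $t$, and put $\eta=1/q$. In polynomial time for fixed $q$, one can compute a dictionary $\Gamma'$ with at most $N_qr/(\beta\eta)$ atoms and the following property. For every dictionary $\Gamma$ with at most $r$ atoms, all but $\beta T$ indices $t$ satisfy*

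$$
\|\Gamma^\top W_tv\|_\infty\le\|\Gamma'^\top W_tv\|_\infty+9\eta\qquad\text{for all }\|v\|_2\le1 .
$$

*Proof.* **Nets.** Write $W_t=\sum_i\sigma_iu_iv_i^\top$ for the singular value decomposition. If $\|v\|_2\le1$, the coefficients of $W_tv$ in the vectors $u_i$ have ℓ1 norm at most one.

Keep the leading $\min\{q^2,G,V\}$ terms. The omitted singular values are at most $\eta$, so this changes $W_tv$ by at most $\eta$. Round the remaining coefficients toward zero to multiples of $q^{-2}$, which changes the vector by at most another $\eta$. The number of possible results is at most $2^{q^2}\binom{2q^2}{q^2}\le8^{q^2}$, and also at most $(2q^2+1)^{\min(G,V)}$.

Allowing a further error $\eta$ for finite precision, we obtain a rational set $\mathcal N_t$ in the unit ball with $|\mathcal N_t|\le N_q$. Every $W_tv$ with $\|v\|_2\le1$ is within $3\eta$ of $\mathcal N_t$.

**Candidates.** We use the perceptron covering argument of [24]. Let $\mathcal X=\bigcup_t(\mathcal N_t\cup-\mathcal N_t)$, and let $\Pi$ be projection onto the unit ball. List all points reachable from zero by at most $q^2$ steps of the form $z\mapsto\Pi(z+\eta x)$ with $x\in\mathcal X$. There are at most $(2N_qT+1)^{q^2}$ of them.

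Suppose $\|\gamma\|_2\le1$ and $\langle\gamma-z,x\rangle>\eta$. Then the step along $x$ lowers $\|z-\gamma\|_2^2$ by more than $\eta^2$. This can happen at most $q^2$ times. Round the listed points to rational points of the unit ball within distance $\eta$, and call the results *candidates*. Every $\gamma$ in the unit ball then has a candidate $z$ with

$$
|\langle\gamma-z,x\rangle|\le2\eta\qquad\text{for all }x\in\mathcal X. \tag{4.2}
$$

**Selection.** Start with $\Gamma'$ empty, and write $h(x)=\|\Gamma'^\top x\|_\infty$, initially zero. Say that $z$ *improves* $t$ if $|\langle z,x\rangle|\ge h(x)+\eta$ for some $x\in\mathcal N_t$. While some candidate improves more than $\beta T/r$ indices, append it to $\Gamma'$.

Each addition raises $\sum_t\sum_{x\in\mathcal N_t}h(x)$ by more than $\eta\beta T/r$. This sum never exceeds $N_qT$, which proves the size bound.

At termination, apply (4.2) to each atom of $\Gamma$. Outside a set of at most $\beta T$ indices, we get $\|\Gamma^\top x\|_\infty\le h(x)+3\eta$ for every $x\in\mathcal N_t$. Passing from $W_tv$ to a point of $\mathcal N_t$ and back costs $6\eta$. ∎

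*Proof of Theorem 4.1.* Run Algorithm 1 with $\mu=\lambda$, $\nu=\lambda+\eta$ and $\beta=\varepsilon/3$, using Lemma 4.2 as Cover. Multiplying (4.1) by the size bound of the lemma gives the factor $K$.

Fix competitors $\Gamma,\Psi$, and consider the final residuals. Apply the lemma to $\{W_t\}$, with $v$ ranging over the atoms of $\Psi$. Then apply it to $\{W_t^\top\}$, with $v$ ranging over the atoms of $\Gamma'$. Together with the stopping rule, this shows that all but $3\beta T=\varepsilon T$ indices satisfy

$$
m(W_t;\Gamma,\Psi)\le m(W_t;\Gamma',\Psi)+9\eta\le m(W_t;\Gamma',\Psi')+18\eta\le\lambda+19\eta\le\lambda(1+\varepsilon).
$$

Inequality (2.1) gives the claim for these indices. Every other index has excess loss at most $1/2$, and the bound on $F_\lambda$ follows. ∎

*Proof of Theorem 1.1.* The upper bounds follow from Theorem 4.1. For $V=1$, use $N_q\le2q^2+1$.

For the lower bound, choose $0<\varepsilon'<(1/2-\varepsilon)/2$ and apply Theorem 3.1 with tolerance $\varepsilon'$ and $\mu=\lambda$. Suppose some algorithm has oversampling factor at most $\exp(c/\lambda^2)$, and run it with $(r_1,r_2)=(G,2V)$. Its output has objective at most $\varepsilon+\varepsilon'<1/2-\varepsilon'$ in the first case, and at least $1/2-\varepsilon'$ in the second. The objective can be evaluated in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎

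### 4.3. Polynomial oversampling with a smaller penalty

By Theorem 3.1, unless $\mathrm P=\mathrm{NP}$, polynomial oversampling requires lowering the penalty below $\lambda^{1+c}$ when $\lambda$ is small. Lowering it to a fixed power of $\lambda$ is enough. We have not optimized the exponents.

**Theorem 4.3.** *Let $\lambda,\varepsilon\in(0,1)$ and $\mu=2^{-31}\lambda^{16}$. A deterministic algorithm, with running time polynomial in the input size, $r_1$, $r_2$, $1/\lambda$ and $1/\varepsilon$, returns dictionaries with $O(\lambda^{-64}\varepsilon^{-2}r_1)$ and $O(\lambda^{-64}\varepsilon^{-2}r_2)$ atoms and the following property. For every pair $\Gamma,\Psi$ with at most $r_1$ and $r_2$ atoms,*

$$
f_\mu(S_t;\hat\Gamma,\hat\Psi)\le f_\lambda(S_t;\Gamma,\Psi)
$$

*for all but $\varepsilon T$ indices.*

The proof uses a different Cover subroutine, constructed in Appendix B.

**Lemma 4.4.** *Let $\|W_t\|_F\le1$ for all $t$, let $\delta\in(0,1)$, and put $\theta=\delta^4/64$. In time polynomial in the input size, $r$, $1/\delta$ and $1/\beta$, one can compute a dictionary $\Gamma'$ with at most $r/(\beta\theta^2)$ atoms and the following property. For every dictionary $\Gamma$ with at most $r$ atoms, all but $\beta T$ indices $t$ satisfy*

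$$
\|\Gamma^\top W_tv\|_\infty\ge\delta\ \Longrightarrow\ \|\Gamma'^\top W_tv\|_\infty\ge\theta
\qquad\text{for all }\|v\|_2\le1 .
$$

*Proof of Theorem 4.3.* Run Algorithm 1 with $\beta=\varepsilon/3$ and $\nu=2\mu$. Use Lemma 4.4 with $\delta=\lambda$ on the left and $\delta=\lambda^4/64$ on the right. Outside $2\beta T$ indices, $m(W_t;\Gamma,\Psi)\ge\lambda$ implies $m(W_t;\Gamma',\Psi')\ge2^{-30}\lambda^{16}=\nu$.

At termination we therefore have $m(W_t;\Gamma,\Psi)<\lambda$ for all but $\varepsilon T$ indices, and (2.1) applies. The size bound follows from (4.1) and Lemma 4.4. ∎

## 5. Conclusion

For worst-case data and fixed additive accuracy, we have determined the oversampling needed for polynomial-time separable dictionary learning up to the constant in the exponent, assuming P ≠ NP. It is exponential in $1/\lambda^2$, whereas it is at most polynomial in the classical problem. In particular, no polynomial-time method can guarantee the compactness observed experimentally in [21] with a smaller order of oversampling, even when nearly optimal dictionaries with $G$ and $2V$ atoms exist.

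These results concern the ℓ1 objective, and they do not rule out better behavior on structured data. We have not determined the optimal dependence on $\varepsilon$, or the smallest power of $\lambda$ that permits polynomial oversampling.

## Appendix A

*Proof of (3.4).* We use Bonami's inequality in the following form [17, Section 3]. Let $\xi_i\in\mathbb R^N$ be independent and centered, with identity covariance and $\mathbb E\langle\xi_i,w\rangle^4\le b\|w\|_2^4$ for all $w$. Then every real multilinear polynomial $f$ of degree at most $d$ in these vectors satisfies

$$
\mathbb Ef^4\le C(b,d)\,(\mathbb Ef^2)^2 .
$$

The vectors $\chi(z_i)$ and standard Gaussian vectors both satisfy the hypotheses, with $b$ depending only on $\mathcal P$.

Replace the vectors $\chi(z_i)$ by Gaussian vectors one at a time. At step $i$, write the polynomial as

$$
X+\sum_{s=1}^N\xi_{i,s}Y_s,
$$

where $X$ and the $Y_s$ do not involve coordinate $i$. Put $Y=(\sum_s\|Y_s\|_F^2)^{1/2}$. By orthonormality of the monomials,

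$$
\mathbb E\|X\|_F^2\le L,\qquad \mathbb EY^2=\mathrm{Inf}_i(M)\le L .
$$

Expand the trace of the fourth power. Terms of order at most two in $\xi_i$ have the same expectation before and after the replacement. Since $|\operatorname{tr}(A_1A_2A_3A_4)|\le\prod_j\|A_j\|_F$, the other terms contribute at most

$$
C_1\,\mathbb E\big[\|X\|_FY^3+Y^4\big],
$$

where $C_1$ depends only on $\mathcal P$.

Apply Bonami's inequality to the real and imaginary parts of each entry, and use the triangle inequality in $L^2$. This gives

$$
\mathbb E\|X\|_F^4\le C(b,d)L^2,\qquad \mathbb EY^4\le C(b,d)\,\mathrm{Inf}_i(M)^2 .
$$

By Hölder's inequality, step $i$ changes the fourth moment by at most $C_2L^{1/2}\mathrm{Inf}_i(M)^{3/2}$, where $C_2$ depends only on $\mathcal P$ and $d$. Finally,

$$
\sum_i\mathrm{Inf}_i(M)^{3/2}\le\kappa^{1/2}dL ,
$$

which proves (3.4). ∎

## Appendix B

*Proof of Lemma 4.4.* We combine an ellipsoidal potential, as in [7], with the observation from [5] that a useful atom can be taken from one of the samples.

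For each $t$, maintain a list $J_t$ of atoms of $\Gamma'$, initially empty. Put

$$
B_t=I+\theta^{-1}\sum_{z\in J_t}W_t^\top zz^\top W_t,\qquad E_t=W_tB_t^{-1}W_t^\top .
$$

Then $E_t\succeq0$ and $\operatorname{tr}E_t\le1$. Using a Cholesky decomposition, write $E_t=\sum_jw_{tj}u_{tj}u_{tj}^\top$ with unit vectors $u_{tj}$ and weights $w_{tj}\ge0$. The weights sum to at most one. The *candidates* are fixed-precision rational vectors in the unit ball, one within $\theta/2$ of each $u_{tj}$.

While some candidate $z$ satisfies $z^\top E_tz\ge\theta$ for more than $2\theta\beta T/r$ indices, append it to $\Gamma'$ and to the lists $J_t$ of those indices. Then recompute the matrices and the candidates.

Suppose $z$ is added to $J_t$, and put $s=z^\top E_tz\ge\theta$. By the Sherman–Morrison formula, $\operatorname{tr}E_t$ falls by

$$
\frac{\|E_tz\|_2^2}{\theta+s}\ge\frac{s^2}{\theta+s}\ge\frac\theta2 .
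$$

Hence $|J_t|\le2/\theta$, and the loop adds at most $r/(\beta\theta^2)$ atoms.

At termination, fix $\gamma$ with $\|\gamma\|_2\le1$, and let $I_\gamma=\{t:\gamma^\top E_t\gamma\ge\delta^2/4\}$. We claim that $|I_\gamma|\le\beta T/r$.

Suppose $I_\gamma$ is nonempty, and let $\bar E$ be the average of $E_t$ over $I_\gamma$. Then $\|\bar E\|_F^2\ge\delta^4/16=4\theta$. So $\langle E_{t'},\bar E\rangle\ge4\theta$ for some $t'\in I_\gamma$, and some $u=u_{t'j}$ satisfies $u^\top\bar Eu\ge4\theta$. Since $u^\top E_tu\le1$, at least $2\theta|I_\gamma|$ indices have $u^\top E_tu\ge2\theta$. The corresponding candidate satisfies $z^\top E_tz\ge\theta$ at all these indices. The stopping rule now proves the claim.

For $t\notin I_\gamma$ and $\|v\|_2\le1$, Cauchy–Schwarz gives

$$
|\gamma^\top W_tv|^2\le(\gamma^\top E_t\gamma)(v^\top B_tv)
\le\frac{\delta^2}4\Big(1+\frac2{\theta^2}\|\Gamma'^\top W_tv\|_\infty^2\Big).
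$$

The right side is less than $\delta^2$ if $\|\Gamma'^\top W_tv\|_\infty<\theta$. Taking the union of the sets $I_\gamma$ over the atoms of $\Gamma$ completes the proof. ∎
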